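\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defin}{Definition}[section]
\newtheorem{rem}{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pe}{\mathbb{P}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pd}{\mathcal{P}^{\downarrow}}
\newcommand{\tp}{\tilde p}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Trees of General Coagulations:\\ A Capacity Estimate for the Number of Species\thanks{\emph{Keywords and phrases.} Capacity, Cauchy-Stieltjes transforms, Chinese restaurant franchise, coagulation, Poisson-Kingman models, two-parameter Poisson-Dirichlet.}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
Ho, James and Lau (2006) use Cauchy-Stieltjes transforms to identify $PD(\alpha,\theta)$ coagulated by a Poisson-Kingman law tempered with the matching exponent $\theta/\alpha$. Hierarchical species sampling models repeat such coagulations along a tree, usually without any matching. We estimate the number $N$ of distinct species in these models, with constants that do not depend on the tree, its depth or the sample sizes. For arbitrary coagulating laws, and conditionally on their mass partitions, the mean of $N$ lies between $\C^*$ and $2\C^*$, and when finite it bounds the variance. Here $\C^*$ is a random capacity, computed by one scalar recursion. For power tempered Poisson-Kingman laws with a nonnegative tempering exponent and a log-concavity property, a nonrandom capacity $\C$ satisfies $\C\le\E N\le2\C$, and $N/\C$ is tight in $(0,\infty)$ over all such models with $\C<\infty$. This class contains every $PD(\alpha,\theta)$ with $\theta\ge0$ and the normalized generalized gamma and Linnik processes. The constants $1$ and $2$ are optimal. In both settings there are infinitely many species exactly when the capacity is infinite. For the second class this decides when an infinite composition has finite support, and when the base measure can be recovered from the data.
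\end{quote}

\section{Introduction}

Let $\Pd$ be the set of nonincreasing sequences $q=(q_1,q_2,\ldots)$ of nonnegative numbers with sum at most one, and put $q_0=1-\sum_{i\ge1}q_i$. A law $Q$ on $\Pd$ is encoded by the bridge
$$
\tau_Q(u)=q_0u+\sum_{i\ge1}q_iI(U_i\le u),\qquad 0\le u\le1,
$$
where $q$ has law $Q$ and the $U_i$ are independent uniform variables, independent of $q$. Coagulating $P$ by $Q$ amounts to forming $\tau_P\circ\tau_Q$ from independent bridges; see Pitman (2006, Lemma 5.18).

Pitman (1999) shows that $PD(\alpha,\theta)$ coagulated by $PD(\beta,\theta/\alpha)$ is $PD(\alpha\beta,\theta)$. Ho, James and Lau (2006) replace the second law by a power tempered Poisson-Kingman law $PK(\rho,\gamma_{\theta/\alpha})$, and find that the Laplace exponent $\psi(\lambda)$ of $\rho$ becomes $\psi(\lambda^\alpha)$. Their calculation closes because $PD(\alpha,\theta)$ turns a Cauchy-Stieltjes transform of order $\theta$ into one of order $\theta/\alpha$, the order at which the second law has a formula. They point out that the method does not readily handle $PD(0,\theta)$ coagulated by a general law. They also observe that their compositions are Chinese restaurant franchises in the sense of Teh, Jordan, Beal and Blei (2006). The franchises in use have many levels and many branches, as in Teh (2006) and Wood et al.\ (2009), and their orders need not match.

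We consider any tree of coagulations, with any numbers of observations at its vertices, and ask for the number $N$ of distinct values observed. Let $\tp$ be a size-biased pick from $Q$, equal to $q_i$ with probability $q_i$ and to $0$ with probability $q_0$. Put
\begin{equation}\label{Psi}
\Psi_Q(x)=\E\left[\frac{x}{1+(x-1)\tp}\right],\qquad x\ge1 .
\end{equation}
This is $x$ times a Cauchy-Stieltjes transform of $\tp$. Start with the sample sizes and move towards the root, applying $\Psi_Q$ along each edge and adding at each vertex. We call the result the \emph{capacity} $\C$. Our results are as follows.

\begin{enumerate}
\item For arbitrary laws, let $\C^*$ be the capacity computed from the realized mass partitions. Given these, $N$ has mean between $\C^*$ and $2\C^*$, and its variance is at most its mean when $\C^*<\infty$. Almost surely, $N=\infty$ if and only if $\C^*=\infty$ (Theorem~\ref{general}).
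\item Suppose that the edges carry laws $PK(\rho,\gamma_\theta)$, possibly all different, with $\theta\ge0$ and $t\mapsto e^t\psi'(e^t)$ log-concave. Then no conditioning is needed:
$$
\C\le\E N\le2\C,\qquad \E(1-u)^N\le\frac{1-u}{1+(\C-1)u},\quad 0<u<1
$$
(Theorem~\ref{PK}). For $PD(\alpha,\theta)$ with $\theta\ge0$ an elementary formula gives $\E N$ within a factor of two (Corollary~\ref{PD}).
\item For the laws in item 2, we obtain a necessary and sufficient condition for an infinite composition to have finite support, and the minimax rate for estimating the mass of a set under a nonatomic base measure. The condition is made explicit for two families of Poisson-Dirichlet models (Theorem~\ref{explicit}).
\end{enumerate}

The method is to give up the identity between transforms of matching orders in favour of an inequality between transforms of order one. The inequality survives both composition and the pooling of groups, so nothing is lost as the tree grows.

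The closest earlier results concern two levels. Camerlenghi, Lijoi, Orbanz and Pr\"unster (2019) and Bassetti, Casarin and Rossini (2020) find the growth of $N$ as the sample sizes increase with the laws held fixed. Limit theorems of that kind are finer than our bounds in their own setting, but they are not uniform in the depth, the branching or the parameters. Catalano and Del Sole (2025) and James (2025) obtain exact formulas for hierarchies with an unnormalized base measure, where Laplace exponents compose. For a single time-homogeneous $\Lambda$-coalescent, finiteness and size of the number of blocks are treated by Schweinsberg (2000) and Berestycki, Berestycki and Limic (2010).

The form of our estimate is modelled on the theorem of Lyons (1992) for percolation on trees; see also Marchal (1998) and, for nonlinear capacities, Pemantle and Peres (2010). Comparison with linear fractional generating functions comes from branching processes (Agresti, 1974), and the corresponding ageing property is studied by Klefsj\"o (1983).

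\section{Construction of Trees of Coagulations}

\subsection{The franchise}

Take a countable tree with root $o$, and write $w\succ v$ when $w$ is a child of $v$. Each $w\ne o$ carries a law $Q_w$ on $\Pd$, which we also regard as sitting on the edge above $w$. Let $q_w\sim Q_w$ be independent, and let $H$ be a nonatomic probability measure on a Polish space. Put $G_o=H$ and
$$
G_w=q_{w0}G_v+\sum_{i\ge1}q_{wi}\delta_{\xi_{wi}},\qquad w\succ v,
$$
where the $\xi_{wi}$ are conditionally independent draws from $G_v$. Given $G_v$, the mass $G_w(A)$ is distributed as $\tau_{Q_w}(G_v(A))$. If $Q_w=PD(\alpha,\theta)$, then $G_w$ is a Pitman-Yor process with base $G_v$. In the usual two-level model the root has one child, and the groups are its children.

A \emph{design} is a family $m_v\in\{0,1,\ldots,\infty\}$, not all zero. It is \emph{finite} if $\sum m_v<\infty$. Given all the measures, draw $m_v$ independent observations from each $G_v$. Let $N$ be the total number of distinct values.

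For a law $Q$, let $K(n)$ be the number of blocks in the exchangeable partition of $\{1,\ldots,n\}$ that it generates. Define
$$
\Phi_Q(x)=\E\left[\frac{1-(1-\tp)^x}{\tp}\right],\qquad x\ge1,
$$
where the ratio is $x$ if $\tp=0$. This function is nondecreasing and concave. Marking each block with probability $u$ gives the first identity below. The second holds because draw $j+1$ opens a new block with probability $\E(1-\tp)^j$:
\begin{equation}\label{basic}
\E(1-u)^{K(n)}=\E(1-\tau_Q(u))^n,\qquad \E K(n)=\Phi_Q(n).
\end{equation}
We write $\tau_w,K_w,\Phi_w,\Psi_w$ for the objects attached to $Q_w$.

For a finite design we always discard the vertices with no observation at or below them. To produce $n$ draws from $G_w$ one needs $K_w(n)$ draws from the parent measure. So the numbers $N_v\ge1$ of draws needed from the $G_v$ satisfy
\begin{equation}\label{rec}
N_v=m_v+\sum_{w\succ v}K_w(N_w).
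\end{equation}
The summands are independent, and $K_w(\cdot)$ is independent of $N_w$. Since $H$ is nonatomic, $N=N_o$ almost surely.

\subsection{The capacity}

For a finite design define, from the leaves upwards,
\begin{equation}\label{cap}
\C_v=m_v+\sum_{w\succ v}\Psi_w(\C_w),\qquad D_v=m_v+\sum_{w\succ v}\Phi_w(D_w),
\end{equation}
and put $\C=\C_o$ and $D=D_o$. Each $\Psi_w$ is nondecreasing, with $1\le\Psi_w(x)\le x$. Thus $\C$ increases with the design. For a general design, $\C$ is the supremum over all smaller finite designs. Along an increasing sequence of finite designs that exhausts the given one, both $N$ and $\C$ increase to their full values.

\begin{rem}
Suppose that $Q_w$ is the point mass at $J_w$ equal parts, as in a Wright-Fisher population. Then $1-1/\Psi_w(x)=(1-1/J_w)(1-1/x)$, and \eqref{cap} is a series-parallel computation. In this case $1/\C$ is the minimum, over probability vectors on the observations, of the chance that two independently chosen observations agree. So $\C$ is a capacity in the classical sense.
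\end{rem}

\subsection{$PK(\rho,\gamma_\theta)$ models}

Let $\rho$ be a L\'evy measure of infinite mass on $(0,\infty)$, with finite Laplace exponent $\psi(\lambda)=\int(1-e^{-\lambda s})\rho(ds)$. Let $\sigma$ be the associated driftless subordinator, and put $T=\sigma(1)$. If $\E T^{-\theta}<\infty$, then $Q=PK(\rho,\gamma_\theta)$ is defined by
$$
\E h(\tau_Q)=\frac{\E[T^{-\theta}h(\sigma(\cdot)/T)]}{\E T^{-\theta}};
$$
see James (2002) and Pitman (2003). The choice $\psi(\lambda)=\lambda^\alpha$ gives $PD(\alpha,\theta)$. The choice $\psi(\lambda)=\nu\log(1+\lambda)$, without tempering, gives $PD(0,\nu)$. Under $PD(\alpha,\theta)$ the variable $\tp$ is Beta$(1-\alpha,\theta+\alpha)$.

\section{Cauchy-Stieltjes Transforms}

\subsection{Geometric sample sizes}

For $x\ge1$ let $M_x$ be geometric on $\{1,2,\ldots\}$ with mean $x$, independent of everything else. Put
$$
g_x(u)=\E(1-u)^{M_x}=\frac{1-u}{1+(x-1)u}=\frac1{1+xz},\qquad z=\frac u{1-u}.
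$$
Also put $g_0=1$, and $g_\infty(u)=0$ for $u>0$. By \eqref{basic},
\begin{equation}\label{geom}
\E g_x(\tau_Q(u))=\E(1-u)^{K(M_x)},\qquad \E K(M_x)=\Psi_Q(x).
\end{equation}
Up to an affine change, the first quantity is the Cauchy-Stieltjes transform of order one of $\tau_Q(u)$.

\begin{defin}
The law $Q$ is \emph{regular} if
\begin{equation}\label{reg}
\E g_x(\tau_Q(u))\le g_{\Psi_Q(x)}(u)\qquad\text{for all }x\ge1,\ 0\le u\le1 .
\end{equation}
\end{defin}

There is equality when $x=1$ or $u\in\{0,1\}$, so these cases need no checking.

\begin{lem}\label{elem}
For $x,y\ge1$ and $0\le u\le1$,
\begin{equation}\label{ineq}
g_x(u)g_y(u)\le g_{x+y}(u),\quad (1-u)^x\le g_x(u),\quad 1-(1-u)^{2x}\le2(1-g_x(u)).
\end{equation}
Consequently every law $Q$ satisfies $\Psi_Q(x)\le\Phi_Q(x)$ and $\Phi_Q(2x)\le2\Psi_Q(x)$.
\end{lem}

\begin{proof}
We may take $u<1$, so that $1-u=1/(1+z)$. The first two inequalities say that $(1+xz)(1+yz)\ge1+(x+y)z$ and $(1+z)^x\ge1+xz$. For the third, $\tanh t\le t$ gives
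$$
(1+z)^{-2x}\ge e^{-2xz}\ge\frac{1-xz}{1+xz}=2g_x(u)-1 .
$$
Finally, the integrand in \eqref{Psi} is $(1-g_x(\tp))/\tp$ when $\tp>0$. When $\tp=0$ the integrands of $\Phi_Q$ and $\Psi_Q$ both equal $x$.
\end{proof}

\subsection{Passing the transform along a tree}

\begin{thm}\label{main}
For every tree and design, $\E N\le2\C$. If all the $Q_w$ are regular, then the following also hold.
\begin{enumerate}
\item[(i)] $\E(1-u)^N\le g_{\C}(u)$ for $0<u<1$.
\item[(ii)] $\C\le\E N\le2\C$.
\item[(iii)] If $\C=\infty$, then $N=\infty$ almost surely. If $\C<\infty$, then for all $\varepsilon>0$,
$$
\Pe(N\le\varepsilon\C)\le e\varepsilon,\qquad \Pe(N\ge\C/\varepsilon)\le2\varepsilon .
$$
\end{enumerate}
\end{thm}

\begin{proof}
Take a finite design first, and use induction from the leaves. Jensen's inequality and \eqref{rec} give $\E N_v\le D_v$. Lemma~\ref{elem} gives $D_v\le2\C_v$.

Put $F_v(u)=\E(1-u)^{N_v}$. By \eqref{basic} and \eqref{rec},
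\begin{equation}\label{F}
F_v(u)=(1-u)^{m_v}\prod_{w\succ v}\E F_w(\tau_w(u)).
\end{equation}
Suppose that $F_w\le g_{\C_w}$ for all children $w$. Then \eqref{reg} and \eqref{ineq} give
$$
F_v\le g_{m_v}\prod_{w\succ v}g_{\Psi_w(\C_w)}\le g_{\C_v}.
$$
This proves (i), and comparing derivatives at $u=0$ gives $\E N\ge\C$. General designs follow by monotone limits.

If $\C=\infty$, then (i) forces $N=\infty$. Otherwise choose $1-u=e^{-1/(\varepsilon\C)}$, so that $z\ge1/(\varepsilon\C)$. Then $\Pe(N\le\varepsilon\C)\le e\,g_\C(u)\le e\varepsilon$. The last bound is Markov's inequality.
\end{proof}

For a chain, this says that $Q\mapsto\Psi_Q$ turns coagulation into composition of functions, up to a factor that does not grow with the length.

\begin{cor}\label{chain}
Let $Q_1,\ldots,Q_k$ be regular, and let $R$ be the law whose bridge is $\tau_k\circ\cdots\circ\tau_1$. Then
$$
\Psi_1\circ\cdots\circ\Psi_k\le\Psi_R\le2\,\Psi_1\circ\cdots\circ\Psi_k .
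$$
\end{cor}

\begin{proof}
Run the same induction on a path with $M_x$ observations at its end. It starts from the generating function $g_x$ and the mean $x$. By \eqref{geom}, the final mean is $\Psi_R(x)$.
\end{proof}

\subsection{A criterion for regularity}

It remains to find regular laws. Both of our proofs use the next lemma.

\begin{lem}\label{cov}
Let $Z$ be standard exponential, let $X\ge0$ with $X/Z$ bounded, and let $u>0$. Suppose that $X/Z$ and $e^{-uX}$ have nonnegative covariance under the probability measure $\hat\Pe=Z\cdot\Pe$. Then $\E e^{-uX}\le1/(1+u\E X)$.
\end{lem}

\begin{proof}
Put $b=\E X$. The hypothesis reads $\E[Xe^{-uX}]\ge b\,\E[Ze^{-uX}]$. By convexity,
$$
e^{-ubZ}\ge e^{-uX}+u(X-bZ)e^{-uX}.
$$
Take expectations.
\end{proof}

\section{Trees of General Coagulations}

We now allow arbitrary laws $Q_w$. Conditioning on the mass partitions replaces each law by a point mass, so we study point masses.

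\begin{prop}\label{point}
The point mass at any $q\in\Pd$ is regular.
\end{prop}

\begin{proof}
Let $a=x-1>0$. We can realize $M_x-1$ as a Poisson variable with mean $aZ$, where $Z$ is standard exponential. Condition on $aZ=y$.

Let $S$ be the part hit by the first draw, so that $\Pe(S=j)=q_j$ for $j\ge0$. The remaining draws hit the parts $j\ge1$ independently, with probabilities $p_j=1-e^{-yq_j}$. They also create an independent Poisson number of singletons, with mean $yq_0$. Hence
$$
\E[(1-u)^{K(M_x)-1}\mid aZ=y]=e^{-uyq_0}\,\E\prod_{j\ge1}\bigl(1-up_j+up_jI(S=j)\bigr).
$$
Expand the product. All terms are nonnegative, and those with two or more indicators vanish. So its expectation is at most $\prod_j(1-up_j+up_jq_j)$. The last display is therefore at most $e^{-u\chi(y)}$, where
$$
\chi(y)=yq_0+\sum_{j\ge1}(1-q_j)(1-e^{-yq_j}).
$$

The function $\chi$ is nondecreasing and concave, with $0\le\chi(y)\le y$. Put $X=\chi(aZ)$. Then $X/Z$ and $e^{-uX}$ are bounded nonincreasing functions of $Z$, so Lemma~\ref{cov} applies. Moreover
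$$
\E X=aq_0+\sum_{j\ge1}q_j\frac{a(1-q_j)}{1+aq_j}=\Psi_Q(x)-1 .
$$
By \eqref{geom}, $\E g_x(\tau_Q(u))\le(1-u)/(1+u\E X)=g_{\Psi_Q(x)}(u)$.
\end{proof}

Point masses share a further property with Dirichlet laws.

\begin{prop}\label{neg}
Suppose that each $Q_w$ is a point mass or a law $PD(0,\theta_w)$. If $\E N<\infty$, then $\Var N\le\E N$. For a finite design whose tree has $L$ leaves,
$$
D-L\le\E N\le D .
$$
\end{prop}

\begin{proof}
Let $\tau(A)$ and $\tau(A')$ be the increments of such a bridge over disjoint intervals. For bounded, continuous, nonincreasing $F$ we claim that
\begin{equation}\label{nqd}
\E[F(\tau(A))F(\tau(A'))]\le\E F(\tau(A))\,\E F(\tau(A')).
\end{equation}
For a point mass, the indicators $I(U_i\in A)$, $I(U_i\in A')$, $i\ge1$, form an independent union of multinomial families. They are therefore negatively associated: nonincreasing functions of disjoint subfamilies have nonpositive covariance (Joag-Dev and Proschan, 1983). For a Dirichlet law, $\tau(A')$ is $1-\tau(A)$ times an independent variable. So the conditional mean of $F(\tau(A'))$ is nondecreasing in $\tau(A)$. In both cases \eqref{nqd} follows.

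Take a finite design. Induction with \eqref{F} and \eqref{nqd} gives
$$
F_v(u+u')\le F_v(u)F_v(u'),\qquad u+u'\le1 .
$$
Expanding $F_o(2u)\le F_o(u)^2$ to second order gives $\E[N(N-1)]\le(\E N)^2$. This is the variance bound, and it passes to general designs by monotone convergence.

Next put $\mu_v=\E N_v$. Letting $k\to\infty$ in $F_v(u)\le F_v(u/k)^k$ gives $F_v(u)\le e^{-u\mu_v}$. Thus, with $\tp$ a size-biased pick from $Q_w$,
$$
\E K_w(N_w)=\E\frac{1-F_w(\tp)}{\tp}\ge\E\frac{1-e^{-\mu_w\tp}}{\tp}.
$$
For $0<p<1$ put $l=-\log(1-p)$, so that $(1-p)l\le p\le l$. Since $(1-e^{-\mu s})/s$ decreases in $s$,
$$
\frac{1-(1-p)^{\mu+1}}p=1+\frac{(1-p)l}{p}\cdot\frac{1-e^{-\mu l}}{l}\le1+\frac{1-e^{-\mu p}}p .
$$
The resulting inequality also holds at $p=0$ and $p=1$. Hence $\Phi_w(\mu_w+1)\le\E K_w(N_w)+1$. The bound $(1-p)l\le p$ also shows that $\Phi_w$ is $1$-Lipschitz on $[1,\infty)$.

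Let $L_w\ge1$ be the number of leaves at or below $w$. If $D_w\le\mu_w+L_w$, it follows that $\Phi_w(D_w)\le\E K_w(N_w)+L_w$. Induction gives $D\le\E N+L$. The bound $\E N\le D$ was obtained in the proof of Theorem~\ref{main}.
\end{proof}

Write $\mathbf q=(q_w)$. Let $\C^*$ and $D^*$ be defined by \eqref{cap} with each $Q_w$ replaced by the point mass at $q_w$. Thus $\C^*$ is computed with the random functions
$$
x\longmapsto xq_{w0}+\sum_{i\ge1}\frac{xq_{wi}}{1+(x-1)q_{wi}} .
$$

\begin{thm}\label{general}
For any tree, any design and any laws $Q_w$, the following hold almost surely.
\begin{enumerate}
\item[(i)] $\C^*\le\E[N\mid\mathbf q]\le2\C^*$, and $N=\infty$ if and only if $\C^*=\infty$.
\item[(ii)] On $\{\C^*<\infty\}$ we have $\Var(N\mid\mathbf q)\le\E[N\mid\mathbf q]$. On this event, for $t>0$,
$$
\Pe\Bigl(\C^*-t\sqrt{\C^*}\le N\le2\C^*+t\sqrt{\C^*}\ \Big|\ \mathbf q\Bigr)\ge1-\frac2{t^2}.
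$$
\item[(iii)] For a finite design whose tree has $L$ leaves, $D^*-L\le\E[N\mid\mathbf q]\le D^*$.
\end{enumerate}
\end{thm}

\begin{proof}
Condition on $\mathbf q$, and apply Theorem~\ref{main}, Propositions~\ref{point} and~\ref{neg}, and Chebyshev's inequality.
\end{proof}

\begin{rem}
For a chain $L=1$. So for any composition of any number of independent bridges, $D^*$ is within one of the conditional mean of $N$. More generally, $N/D^*\to1$ in probability along any sequence of finite designs and laws for which $L/D^*\to0$ in probability.
\end{rem}

\section{Trees of $PK(\rho,\gamma_\theta)$ Coagulations}

For a large class of Poisson-Kingman laws the conditioning can be removed.

\begin{thm}\label{PK}
Suppose that $\theta\ge0$, $\E T^{-\theta}<\infty$, and
\begin{equation}\label{shape}
\ell(t)=e^t\psi'(e^t)\quad\text{is log-concave on }\mathbb R .
\end{equation}
Then $PK(\rho,\gamma_\theta)$ is regular. Hence all conclusions of Theorem~\ref{main} hold for any tree whose edges carry such laws, with $\rho$ and $\theta$ free to vary from edge to edge.
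\end{thm}

\begin{proof}
Let $Q=PK(\rho,\gamma_\theta)$, $a=x-1>0$ and $0<u<1$.

\emph{Step 1: the transform.} Put $T_1=\sigma(u)$ and $T_0=T-T_1$. Then $g_x(T_1/T)=T_0/(T_0+xT_1)$. Suppose first that $\theta>0$. As in James (2002), write $T^{-\theta}$ and $(T_0+xT_1)^{-1}$ as gamma integrals in variables $y_0$ and $y_1$. Since $T_0$ and $T_1$ are independent,
$$
\E g_x(\tau_Q(u))=\frac{1-u}{\Gamma(\theta)\E T^{-\theta}}\iint y_0^{\theta-1}\psi'(y_0+y_1)\,e^{-(1-u)\psi(y_0+y_1)-u\psi(y_0+xy_1)}\,dy_0\,dy_1 .
$$
Let $(Y_0,Y_1)$ have the probability density
$$
\frac{y_0^{\theta-1}\psi'(y_0+y_1)e^{-\psi(y_0+y_1)}}{\Gamma(\theta)\E T^{-\theta}} .
$$
Put $Y=Y_0+Y_1$ and $B=Y_1/Y$. Then $Y$ and $B$ are independent, $B$ is Beta$(1,\theta)$, and $Y$ has density proportional to $y^\theta\psi'(y)e^{-\psi(y)}$. Define
$$
X=\psi(Y(1+aB))-\psi(Y),\qquad Z=\psi(Y)-\psi(Y(1-B)).
$$
Given $Y_0$, the variable $Z=\psi(Y_0+Y_1)-\psi(Y_0)$ is standard exponential, because $\psi$ is unbounded. We have shown that
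\begin{equation}\label{XZ}
\E g_x(\tau_Q(u))=(1-u)\,\E e^{-uX}.
\end{equation}
For $\theta=0$ all of this holds with $Y_0=0$ and $B=1$. Differentiating at $u=0$ and using \eqref{geom} gives $\E X=\Psi_Q(x)-1$. So it suffices to check the hypothesis of Lemma~\ref{cov}.

\emph{Step 2: monotonicity.} Regard $X$ and $Z$ as functions of $t=\log Y$ and $B$:
$$
X=\int_0^{\log(1+aB)}\ell(t+s)\,ds,\qquad Z=\int_0^{-\log(1-B)}\ell(t-s)\,ds .
$$
The function $\ell$ is nondecreasing. Otherwise it would decay exponentially at $+\infty$, by \eqref{shape}, and $\psi$ would be bounded. So $X$ is nondecreasing in both variables.

By \eqref{shape}, for $s>0$ the ratio $\ell(t+s)/\ell(t)$ is nonincreasing in $t$, and $\ell(t-s)/\ell(t)$ is nondecreasing. So $X/Z$ is nonincreasing in $t$. By concavity of $\psi$, the ratio $X/B$ is nonincreasing in $B$ and at most $a\ell(t)$. Likewise $Z/B$ is nondecreasing in $B$ and at least $\ell(t)$. Thus $X/Z$ and $e^{-uX}$ are bounded, and nonincreasing in both variables.

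\emph{Step 3: association.} If $\theta=0$ only $t$ is random, and the two functions have nonnegative covariance under any measure. Let $\theta>0$. Under $\hat\Pe$, the density of $B$ given $t$ is proportional to $Z(t,b)(1-b)^{\theta-1}$. For $b<b'$ put $d=-\log(1-b)$ and $d'=-\log(1-b')$. Then
$$
\frac{Z(t,b')}{Z(t,b)}=1+\frac{\int_d^{d'}\ell(t-s)/\ell(t-d)\,ds}{\int_0^{d}\ell(t-s)/\ell(t-d)\,ds}.
$$
By \eqref{shape} the numerator is nondecreasing in $t$ and the denominator is nonincreasing. So under $\hat\Pe$ the law of $B$ given $t$ increases with $t$ in likelihood ratio order, and hence stochastically.

Given $t$, the variables $X/Z$ and $e^{-uX}$ have nonnegative covariance, since both are nonincreasing in $B$. Their conditional means are both nonincreasing in $t$, so these have nonnegative covariance too. Adding the two contributions verifies the hypothesis of Lemma~\ref{cov}.
\end{proof}

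\begin{rem}
Condition \eqref{shape} holds for the stable, gamma and generalized gamma subordinators. For these, $\ell(t)=ce^t(b+e^t)^{\beta-1}$ with $b\ge0$ and $0\le\beta<1$. Replacing $\psi(\lambda)$ by $\psi(\lambda^\alpha)$ replaces $\ell(t)$ by $\alpha\ell(\alpha t)$. So the condition is preserved by the operation of Ho, James and Lau (2006), and it holds for their tempered Linnik processes with $\theta\ge0$.
\end{rem}

\subsection{Trees of $PD(\alpha,\theta)$ coagulations}

For $0\le\alpha<1$, $\theta\ge0$ and $\alpha+\theta>0$, define
$$
\Upsilon_{\alpha,\theta}(x)=1+\frac{\theta+\alpha}{\alpha}\left[\left(\frac{\theta+x}{\theta+1}\right)^{\alpha}-1\right],\qquad
\Upsilon_{0,\theta}(x)=1+\theta\log\frac{\theta+x}{\theta+1},
$$
the first formula being for $\alpha>0$. In particular $\Upsilon_{\alpha,0}(x)=x^\alpha$.

\begin{cor}\label{PD}
Let $Q_w=PD(\alpha_w,\theta_w)$ with all $\theta_w\ge0$. Define $\mathcal E$ in the same way as $\C$, with $\Upsilon_{\alpha_w,\theta_w}$ in place of $\Psi_w$. Then $\C\le\mathcal E\le2\C$, and
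$$
\tfrac12\mathcal E\le\E N\le2\mathcal E .
$$
\end{cor}

\begin{proof}
Since $D\le2\C$ for finite designs, it suffices to show that $\Psi\le\Upsilon\le\Phi$ for $PD(\alpha,\theta)$. By continuity we may take $\alpha>0$.

In \eqref{XZ} we have $X=Y^\alpha((1+aB)^\alpha-1)$. Here $Y^\alpha$ is gamma with shape $1+\theta/\alpha$, and $\E B=1/(\theta+1)$. Jensen's inequality in $B$ gives $\Psi\le\Upsilon$.

With $r(y)=\Gamma(y+\alpha)/\Gamma(y)$, a beta integral gives
$$
\Phi(x)=1+\frac{\theta+\alpha}\alpha\left[\frac{r(\theta+x)}{r(\theta+1)}-1\right].
$$
The function $\Gamma'/\Gamma$ is concave and increases by $1/y$ between $y$ and $y+1$. So $(\log r)'(y)\ge\alpha/y$, which gives $\Phi\ge\Upsilon$.
\end{proof}

\section{Infinitely Many Coagulations}

Take an infinite path with laws $Q_1,Q_2,\ldots$, and let $H$ be uniform on $[0,1]$. The measures $G_k$ form a martingale, so they converge weakly almost surely to some $G_\infty$. Let $N_\infty$ be the number of atoms of $G_\infty$ if it is purely atomic, and $\infty$ otherwise. Put
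$$
\C_\infty=\sup_n\lim_{k\to\infty}\Psi_1\circ\cdots\circ\Psi_k(n).
$$
The inner limit exists because $\Psi_k(x)\le x$.

\begin{cor}\label{limit}
If all the $Q_k$ are regular, then (i)--(iii) of Theorem~\ref{main} hold for $N_\infty$ and $\C_\infty$. In particular, $G_\infty$ almost surely has finite support if $\C_\infty<\infty$, and almost surely has infinite support otherwise.
\end{cor}

\begin{proof}
For a partition $\pi$ of $\{1,\ldots,n\}$, let $\lambda_\pi$ be the law obtained by giving its blocks independent uniform values. An $n$-sample from $G_k$ has law $\sum_\pi p_k(\pi)\lambda_\pi$ for some probability vector $p_k$. These laws converge weakly to the law of an $n$-sample from $G_\infty$. The $\lambda_\pi$ are mutually singular, so $p_k$ converges, and its limit is the law of the ties in the latter sample. The number of distinct values is at most $n$, so (i) and (ii) pass to the limit in $k$. Now let $n\to\infty$, and deduce (iii) as before.
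\end{proof}

The criteria can be made explicit. Put $\mathsf t_0=1$, $\mathsf t_{j+1}=e^{\mathsf t_j}$ and $\log^*x=\min\{j:\mathsf t_j\ge x\}$. Call a sequence $d_1,d_2,\ldots$ in $[1,\infty)$ \emph{$\alpha$-explosive} if
$$
\sum_k\alpha^k\log d_k=\infty\quad(0<\alpha<1),\qquad\qquad \sup_k\,(\log^*d_k-k)=\infty\quad(\alpha=0).
$$

\begin{thm}\label{explicit}
Fix $0\le\alpha<1$.
\begin{enumerate}
\item[(i)] Suppose that each vertex at depth $k-1$ has $d_k$ children, and that $m_v=1$ for all $v$. Let all edges carry $PD(\alpha,\theta)$, with $\theta\ge0$ fixed. If $(d_k)$ is $\alpha$-explosive, then $N=\infty$ almost surely. Otherwise $\E N<\infty$.
\item[(ii)] On a path let $Q_k=PD(\alpha,\theta_k)$, where $\theta_0=1$ and $d_k=\theta_k/\theta_{k-1}\ge2$ for all $k\ge1$. If $(d_k)$ is $\alpha$-explosive, then $N_\infty=\infty$ almost surely. Otherwise $\E N_\infty<\infty$.
\end{enumerate}
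\end{thm}

\begin{proof}
Let $f(y)=y^\alpha$ if $\alpha>0$, and $f(y)=1+\log y$ if $\alpha=0$. Fix $0<c\le1\le c'$. We use two facts.
\begin{enumerate}
\item[(a)] If $(d_k)$ is not $\alpha$-explosive, then $y_0$ is bounded over all finite sequences $y_0,\ldots,y_n\ge1$ with $y_n=1$ and $y_{k-1}\le c'd_kf(y_k)$.
\item[(b)] If $(d_k)$ is $\alpha$-explosive, then no infinite sequence in $[1,\infty)$ satisfies $y_{k-1}\ge cd_kf(y_k)$ for all $k$.
\end{enumerate}
For $\alpha>0$, take logarithms and iterate. In (a) this gives $\log y_0\le\sum_k\alpha^{k-1}\log(c'd_k)$. In (b) it gives $\log y_0\ge\sum_{k\le n}\alpha^{k-1}\log(cd_k)$ for every $n$.

Let $\alpha=0$. In (a), choose $r$ so large that $d_k\le\mathsf t_{k+r}$ for all $k$, and $c'(1+3s)\le s^2$ for $s\ge\mathsf t_r$. Downward induction gives $y_{k-1}\le\mathsf t_{k+r}^3$. In (b), for every large $r$ some $k$ has $d_k\ge\mathsf t_{k+r}$, and so $y_{k-1}\ge\frac c2\mathsf t_{k+r}$. If $y_j\ge\frac c2\mathsf t_{j+r+1}$, then
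$$
y_{j-1}\ge c\bigl(\mathsf t_{j+r}+\log(c/2)\bigr)\ge\tfrac c2\mathsf t_{j+r}.
$$
So $y_0\ge\frac c2\mathsf t_{r+1}$ for every large $r$, which is impossible.

For (i), truncate the design at depth $n$. The recursion for $\mathcal E$ is then $y_n=1$ and $y_{k-1}=1+d_k\Upsilon_{\alpha,\theta}(y_k)$. The ratio $\Upsilon_{\alpha,\theta}/f$ is bounded above and below on $[1,\infty)$. So (a) gives $\mathcal E<\infty$ in the nonexplosive case. Conversely, if $\mathcal E<\infty$, the limits of the $y_k$ as $n\to\infty$ are finite and satisfy the same recursion. By (b), the sequence $(d_k)$ is not explosive. Corollary~\ref{PD} and Theorem~\ref{main} complete the proof of (i).

For (ii), write $\Upsilon_k=\Upsilon_{\alpha,\theta_k}$ and
$$
x_k=\sup_n\lim_{j\to\infty}\Upsilon_{k+1}\circ\cdots\circ\Upsilon_j(n).
$$
By Corollary~\ref{PD}, $\C_\infty\le x_0\le2\C_\infty$. For $\theta\ge2$ and $y\ge1$ we have $\frac23(1+y)\le\frac{\theta+\theta y}{\theta+1}\le1+y$. Hence, with constants depending only on $\alpha$,
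$$
c\,\theta f(y)\le\Upsilon_{\alpha,\theta}(\theta y)\le c'\theta f(y).
$$
In the nonexplosive case, fix $n$ and take $j$ with $\theta_j\ge n$. Applying (a) to $y_k=\max\{1,\Upsilon_{k+1}\circ\cdots\circ\Upsilon_j(n)/\theta_k\}$ gives $x_0<\infty$.

Conversely, Jensen's inequality in \eqref{Psi} gives
$$
\frac1{\Upsilon_j(x)}\le\frac1{\Psi_j(x)}\le\frac1x+\frac1{\theta_j}.
$$
So $1/x_k\le\sum_{j>k}1/\theta_j\le1/\theta_k$. If $x_0<\infty$, then all the $x_k$ are finite and $x_{k-1}=\Upsilon_k(x_k)$. By (b), applied to $y_k=x_k/\theta_k\ge1$, the sequence $(d_k)$ is not explosive. Corollary~\ref{limit} completes the proof.
\end{proof}

\begin{rem}
Consider an infinitely deep hierarchical Dirichlet process with $\theta_k=2^k$, or even with $\theta_k=2^{2^k}$. Every $G_k$ with $k\ge1$ has infinitely many atoms. The limit is not degenerate, since two draws from it differ with probability $\prod_{k\ge1}\theta_k/(\theta_k+1)>0$. Yet it has finitely many atoms almost surely.
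\end{rem}

\section{Some Comments about Estimation, Coalescents and Sharpness}

The capacity is the effective sample size that a hierarchy provides for its base measure.

\begin{prop}
Suppose that the $Q_w$ are regular and known, and that $H$ is an unknown nonatomic law on $[0,1]$. If $\C=\infty$, the observations determine $H$ almost surely. If $\C<\infty$, the minimax mean absolute error for estimating $H([0,1/2])$ lies between $\frac1{15}\C^{-1/2}$ and $\C^{-1/2}$.
\end{prop}

\begin{proof}
The data consist of a partition, whose law does not involve $H$, and $N$ independent draws from $H$ labelling its blocks. The first claim follows from Theorem~\ref{main} and the Glivenko-Cantelli theorem.

Let $\C<\infty$. The empirical frequency among the labels has error at most $\frac12\E N^{-1/2}$. By Theorem~\ref{main}(i), $\E e^{-sN}\le1/(1+\C s)$. Hence
$$
\E N^{-1/2}\le\frac1{\sqrt\pi}\int_0^\infty\frac{s^{-1/2}\,ds}{1+\C s}=\sqrt{\pi/\C},
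$$
which gives the upper bound.

For the lower bound put $\delta=1/(2\sqrt\C)$. Take the two laws $H$ with density $1\pm\delta$ on $[0,1/2]$ and $1\mp\delta$ on $(1/2,1]$. The corresponding laws of the data have Hellinger affinity
$$
\E(1-\delta^2)^{N/2}\ge(1-\delta^2)^{\C}\ge3/4 .
$$
The two values to be estimated differ by $\delta$. Le Cam's two-point bound gives an error of at least $(\delta/4)(3/4)^2\ge\frac1{15}\C^{-1/2}$.
\end{proof}

The method also covers trees of populations whose genealogies are $\Lambda$-coalescents (Pitman, 1999). The next result includes the Kingman and Bolthausen-Sznitman coalescents, and the Beta$(2-s,s)$ coalescents with $1<s<2$.

\begin{prop}
Let each $Q_w$ be the law at time $1$ of a $\Lambda_w$-coalescent. Suppose that each $\Lambda_w$ is a nonnegative multiple of $\delta_0$ plus a finite measure with a nonincreasing density on $(0,1)$. Define $\C$ with $\Psi_w(x)$ replaced by $x(1)$, where $x(0)=x$ and
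$$
\dot x=-x(x-1)\int\frac{\Lambda_w(dr)}{1+(x-1)r}.
$$
Then (i)--(iii) of Theorem~\ref{main} hold.
\end{prop}

\begin{proof}
The induction in Theorem~\ref{main} needs only two facts about an edge. The first is $\E g_x(\tau(u))\le g_{x(1)}(u)$. The second is $\E K(M)\le2x(1)$ for any bounded independent $M\ge1$ with $\E M\le2x$. Below, integrands at $r=0$ are defined by continuity.

By Bertoin and Le Gall (2003), $\tau(u)$ is the value at time $1$ of a Markov process $V$ started from $u$, with generator
$$
\mathcal Ah(u)=\int\bigl[uh(u+r(1-u))+(1-u)h(u-ru)-h(u)\bigr]r^{-2}\Lambda(dr).
$$
Let $a=x-1>0$ and $A=1+au$. Direct calculation gives $\mathcal Ag_x=-x(x-1)\,j(u)\,\partial_xg_x$, where $\partial_xg_x=-u(1-u)/A^2$ and
$$
j(u)=\int\frac{A\,\Lambda(dr)}{(A-rau)(A+ra(1-u))}.
$$
For $\Lambda=\delta_0$ we have $j(u)=1/A$. For Lebesgue measure on $(0,b)$ with $b\le1$,
$$
j(u)=\frac1a\log\left(1+\frac{ab}{1+au(1-b)}\right).
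$$
Our $\Lambda$ is a mixture of these measures, so $j(u)\le j(0)$. Hence $\mathcal Ag_{x(t)}\le\frac d{dt}g_{x(t)}$, and $\E g_{x(1-s)}(V_s)$ is nonincreasing in $s$. This gives the first fact.

With $n$ blocks present, the block count has drift $-\eta(n)$, where
$$
\eta(y)=\int\bigl(yr-1+(1-r)^y\bigr)r^{-2}\Lambda(dr)
$$
is convex on $[1,\infty)$. So its mean $\mu(t)$ satisfies $\dot\mu\le-\eta(\mu)$. The third inequality in \eqref{ineq} gives $2\dot x\ge-\eta(2x)$. Comparison of these differential inequalities gives $\mu(1)\le2x(1)$, which is the second fact.
\end{proof}

\begin{rem}
The constants in Theorem~\ref{main}(ii) are optimal. For one $PD(\alpha,0)$ edge and $n$ observations, $\C=n^\alpha$. As $n\to\infty$, the ratio $N/\C$ converges in law and in mean to a Mittag-Leffler variable with mean $1/\Gamma(1+\alpha)$ (Pitman, 2006, Theorem 3.8). This variable tends to a standard exponential as $\alpha\to0$. So neither the constant $1$ nor the order $\varepsilon$ of the lower tail can be improved. The variance bound of Proposition~\ref{neg} also fails here.

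For the constant $2$, take a path of $\lfloor tJ\rfloor$ edges carrying $PD(0,J)$, with $n$ observations at its end. The pick $\tp$ has mean $1/(J+1)$ and second moment $O(J^{-2})$. So as $J\to\infty$, the recursions \eqref{cap} converge to the flows $\dot\C=-\C(\C-1)$ and $\dot D=-D(D-1)/2$. Letting $n\to\infty$ gives $\C\to1/(1-e^{-t})$ and $D\to1/(1-e^{-t/2})$. Proposition~\ref{neg} gives $\E N\ge D-1$. Thus $\E N/\C$ approaches $2$ as $t\to0$.
\end{rem}

\begin{rem}
Some hypothesis is needed for the nonrandom capacity. On a path, let each edge have $q_1=1$ or $q_0=1$ with equal probability, and take $2^k$ observations at depth $k$. Then $\Psi(x)=(1+x)/2$, so $\C=\infty$. But $N<\infty$ almost surely, because all observations below the first edge with $q_1=1$ coincide. We have not obtained a nonrandom estimate for $PD(\alpha,\theta)$ with $\theta<0$, or for Poisson-Kingman laws that violate \eqref{shape}. Theorem~\ref{general} applies to both.
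\end{rem}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}
\item Agresti, A. (1974). Bounds on the extinction time distribution of a branching process. \emph{Adv. in Appl. Probab.} \textbf{6} 322--335.
\item Bassetti, F., Casarin, R. and Rossini, L. (2020). Hierarchical species sampling models. \emph{Bayesian Anal.} \textbf{15} 809--838.
\item Berestycki, J., Berestycki, N. and Limic, V. (2010). The $\Lambda$-coalescent speed of coming down from infinity. \emph{Ann. Probab.} \textbf{38} 207--233.
\item Bertoin, J. and Le Gall, J.-F. (2003). Stochastic flows associated to coalescent processes. \emph{Probab. Theory Related Fields} \textbf{126} 261--288.
\item Camerlenghi, F., Lijoi, A., Orbanz, P. and Pr\"unster, I. (2019). Distribution theory for hierarchical processes. \emph{Ann. Statist.} \textbf{47} 67--92.
\item Catalano, M. and Del Sole, C. (2025). Hierarchical random measures without tables. arXiv:2505.02653.
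\item Ho, M.-W., James, L. F. and Lau, J. W. (2006). Coagulation fragmentation laws induced by general coagulations of two-parameter Poisson-Dirichlet processes. arXiv:math/0601608.
\item James, L. F. (2002). Poisson process partition calculus with applications to exchangeable models and Bayesian nonparametrics. arXiv:math/0205093.
\item James, L. F. (2025). Coagulation-fragmentation duality of infinitely exchangeable partitions from coupled mixed Poisson species sampling models. arXiv:2508.18668.
\item Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Ann. Statist.} \textbf{11} 286--295.
\item Klefsj\"o, B. (1983). A useful ageing property based on the Laplace transform. \emph{J. Appl. Probab.} \textbf{20} 615--626.
\item Lyons, R. (1992). Random walks, capacity and percolation on trees. \emph{Ann. Probab.} \textbf{20} 2043--2088.
\item Marchal, P. (1998). The best bounds in a theorem of Russell Lyons. \emph{Electron. Commun. Probab.} \textbf{3} 91--94.
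\item Pemantle, R. and Peres, Y. (2010). The critical Ising model on trees, concave recursions and nonlinear capacity. \emph{Ann. Probab.} \textbf{38} 184--206.
\item Pitman, J. (1999). Coalescents with multiple collisions. \emph{Ann. Probab.} \textbf{27} 1870--1902.
\item Pitman, J. (2003). Poisson-Kingman partitions. In \emph{Statistics and Science: A Festschrift for Terry Speed}, IMS Lecture Notes Monogr. Ser. \textbf{40} 1--34.
\item Pitman, J. (2006). \emph{Combinatorial Stochastic Processes}. Lecture Notes in Math. \textbf{1875}. Springer, Berlin.
\item Schweinsberg, J. (2000). A necessary and sufficient condition for the $\Lambda$-coalescent to come down from infinity. \emph{Electron. Commun. Probab.} \textbf{5} 1--11.
\item Teh, Y. W. (2006). A hierarchical Bayesian language model based on Pitman-Yor processes. In \emph{Proc. COLING/ACL 2006} 985--992.
\item Teh, Y. W., Jordan, M. I., Beal, M. J. and Blei, D. M. (2006). Hierarchical Dirichlet processes. \emph{J. Amer. Statist. Assoc.} \textbf{101} 1566--1581.
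\item Wood, F., Archambeau, C., Gasthaus, J., James, L. F. and Teh, Y. W. (2009). A stochastic memoizer for sequence data. In \emph{Proc. 26th International Conference on Machine Learning} 1129--1136.
\end{list}

\end{document}
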